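# A SHORT PROOF OF HUNTER'S CONVERGENCE THEOREM FOR GENERALIZED BRADLEY–TERRY MODELS

Claude

*Autonomous unpublished manuscript*

Hunter (2004) showed that minorization–maximization (MM) algorithms converge from any starting point to the unique maximum likelihood estimator in the Bradley–Terry, Plackett–Luce, home-field, Rao–Kupper and Davidson models. The hypothesis is that every nonempty proper group of individuals has a win over an outsider. The home-field model requires such wins both at home and away, and the two models for ties also require an observed tie. This paper gives a short, self-contained proof of the whole theorem, for cyclic and noncyclic algorithms alike. In each model the reciprocal of the likelihood is a sum of exponentials of linear forms in the log-parameters, and the hypothesis says that in every direction one of these terms grows. This single fact replaces both the boundary analysis and the strict concavity analysis of the original proof.

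*AMS 2000 subject classifications.* 62F07, 65D15.

*Key words and phrases.* Bradley–Terry model, geometric programming, maximum likelihood estimation, MM algorithm, Plackett–Luce model.

**1. Introduction.** The model of Bradley and Terry (1952) explains the results of contests among $m$ individuals by giving each of them a strength $\gamma_i>0$ and setting

$$P(i\text{ beats }j)=\frac{\gamma_i}{\gamma_i+\gamma_j}.\tag{1}$$

Zermelo (1929) and Ford (1957) proved that a simple iteration finds the maximum likelihood estimator, provided that every nonempty proper group of individuals has a win over an outsider. Davidson (1970) obtained a similar result for a model with ties, and Lange, Hunter and Yang (2000) recognized Zermelo's iteration as an MM algorithm.

Hunter (2004) constructed MM algorithms for (1) and four of its generalizations. He proved that all of them converge under Ford's condition or the variants of it recalled in Section 2. Most of the work lies in two lemmas, each with three parts. The first follows the log-likelihood to the various pieces of the boundary of the parameter space. The second obtains strict concavity from the equality case of Hölder's inequality, using further conditions on the comparison graph.

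We know of no other proof that covers all of these algorithms. Newman (2023) gives short ascent arguments for cyclic iterations in model (1) and in Davidson's model, but takes the existence and uniqueness of the stationary point from earlier work. Qu, Galichon, Gao and Ugander (2025) identify the iteration for Luce choice models with Sinkhorn's algorithm. Vojnovic, Yun and Zhou (2023) and Han, Lu and Xu (2026) study rates of convergence. Yan (2014) treats penalized likelihoods with ties and home-field effects by adapting Hunter's two lemmas.

Our proof looks at the reciprocal of the likelihood. For model (1), this is the product of the factors $1+\gamma_j/\gamma_i$, one for each win of an individual $i$ over an individual $j$. Multiplying out gives a sum of monomials, which is visibly convex in $\ln\gamma$. Unless all strengths are equal, one of the weakest individuals has beaten a stronger one, so some monomial exceeds 1. This remark yields both strict convexity and compact level sets, and it extends to the other four models in a few lines.

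Several ingredients are borrowed. Convexity of a sum of monomials in logarithmic coordinates is the basis of geometric programming [Duffin, Peterson and Zener (1967)]. The conclusion of our Lemma 1 has the form of the overlap condition for logit models [McFadden (1974), Albert and Anderson (1984)], which Butler and Whelan (2004) applied to the existence of estimates in the basic, home-field and Davidson models. The minorizing functions are Hunter's, and the passage from ascent to convergence is standard [Zangwill (1969), Lange (1995)]. We prove everything that we use.

Section 2 sets out the models and Section 3 the algorithms. Section 4 proves the theorem. Section 5 gives small examples, one of which concerns two misprinted updates in Hunter (2004), and Section 6 compares the two proofs.

**2. The models and their reciprocals.** Let $m\ge2$. The Plackett–Luce model [Luce (1959), Plackett (1975)] gives a ranking of $k\ge2$ of the individuals, listed from best to worst, the probability

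$$P(i_1\to\cdots\to i_k)=\prod_{s=1}^{k-1}\frac{\gamma_{i_s}}{\gamma_{i_s}+\cdots+\gamma_{i_k}}.\tag{2}$$

Here $k$ may vary between rankings, and an individual is said to beat everyone ranked below it. Model (1) is the case $k=2$ and triple comparisons are the case $k=3$, so neither needs separate treatment.

The other models have an additional parameter $\theta$. In the home-field model [Davidson and Beaver (1977), Agresti (1990)], $\theta>0$ and

$$P(i\text{ beats }j)=\frac{\theta\gamma_i}{\theta\gamma_i+\gamma_j}\quad\text{or}\quad\frac{\gamma_i}{\gamma_i+\theta\gamma_j},\tag{3}$$

according as $i$ plays at home or away. In the model of Rao and Kupper (1967), $\theta>1$ and

$$P(i\text{ beats }j)=\frac{\gamma_i}{\gamma_i+\theta\gamma_j},\qquad P(i\text{ ties }j)=\frac{(\theta^2-1)\gamma_i\gamma_j}{(\gamma_i+\theta\gamma_j)(\theta\gamma_i+\gamma_j)}.\tag{4}$$

In the model of Davidson (1970), $\theta>0$ and

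$$P(i\text{ beats }j)=\frac{\gamma_i}{\gamma_i+\gamma_j+\theta\sqrt{\gamma_i\gamma_j}},\qquad P(i\text{ ties }j)=\frac{\theta\sqrt{\gamma_i\gamma_j}}{\gamma_i+\gamma_j+\theta\sqrt{\gamma_i\gamma_j}}.\tag{5}$$

Write $z$ for $\gamma$ or $(\gamma,\theta)$, as appropriate. The likelihood $L(z)$ is the product of the probabilities of finitely many observed outcomes, and $\ell=\ln L$. Rescaling $\gamma$ does not change $L$, so estimates are normalized by $\sum_i\gamma_i=1$.

ASSUMPTION 1. For every nonempty proper set $A$ of individuals, the data contain a win by a member of $A$ over a nonmember.

ASSUMPTION 2. For every such $A$, the data contain both a home win and an away win by members of $A$ over nonmembers.

By *Hunter's conditions* we mean Assumption 1 for model (2), Assumption 2 for model (3), and Assumption 1 together with at least one tie for models (4) and (5). They are in force throughout Sections 3 and 4.

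Table 1 lists the reciprocals of the probabilities. For a Rao–Kupper tie we have expanded $\theta^2/(\theta^2-1)$ as a geometric series. Note that every factor in the table is 1 plus a sum of monomials.

TABLE 1. *Reciprocal probabilities, with $r_{ij}=\gamma_j/\gamma_i$*

| Model | Outcome | Reciprocal of its probability |
|---|---|---|
| (2) | $i_1\to\cdots\to i_k$ | $\prod_{s<k}\bigl(1+\sum_{t>s}r_{i_si_t}\bigr)$ |
| (3) | home win of $i$ over $j$ | $1+\theta^{-1}r_{ij}$ |
| (3) | away win of $i$ over $j$ | $1+\theta r_{ij}$ |
| (4) | $i$ beats $j$ | $1+\theta r_{ij}$ |
| (4) | $i$ ties $j$ | $(1+\theta^{-1}r_{ij})(1+\theta^{-1}r_{ji})(1+\theta^{-2}+\theta^{-4}+\cdots)$ |
| (5) | $i$ beats $j$ | $1+r_{ij}+\theta r_{ij}^{1/2}$ |
| (5) | $i$ ties $j$ | $1+\theta^{-1}r_{ij}^{1/2}+\theta^{-1}r_{ji}^{1/2}$ |

**3. One minorizing function for all of the algorithms.** Collecting numerators and denominators in (2)–(5) gives

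$$\ell(z)=\sum_iW_i\ln\gamma_i+h(\theta)-\sum_n\ln D_n(z),\tag{6}$$

where each $D_n$ is a sum of terms of the forms $\gamma_i$, $\theta\gamma_i$ and $\theta\sqrt{\gamma_i\gamma_j}$. In model (2), $W_i$ counts the rankings in which $i$ appears and is not last, and $h=0$. Otherwise $W_i$ counts the wins of $i$, each tie of $i$ adding 1 in model (4) and $1/2$ in model (5). If there are $H$ home wins or $T$ ties in all, then $h(\theta)$ is $H\ln\theta$, $T\ln(\theta^2-1)$ and $T\ln\theta$ in models (3), (4) and (5), respectively.

Fix a point $z^\circ$, called the *anchor*, and put $D_n^\circ=D_n(z^\circ)$. In (6), apply first one and then the other of the tangent bounds

$$\ln D_n\le\ln D_n^\circ+\frac{D_n}{D_n^\circ}-1,\qquad \sqrt{\gamma_i\gamma_j}\le\frac{\gamma_i}{2}\sqrt{\frac{\gamma_j^\circ}{\gamma_i^\circ}}+\frac{\gamma_j}{2}\sqrt{\frac{\gamma_i^\circ}{\gamma_j^\circ}}.$$

The result is Hunter's minorizing function

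$$Q(z\mid z^\circ)=\sum_iW_i\ln\gamma_i+h(\theta)-\sum_i(a_i+b_i\theta)\gamma_i+\text{constant}.\tag{7}$$

Explicitly, a term $\gamma_i$ of $D_n$ contributes $1/D_n^\circ$ to $a_i$, and a term $\theta\gamma_i$ contributes $1/D_n^\circ$ to $b_i$. A term $\theta\sqrt{\gamma_i\gamma_j}$ contributes $(\gamma_j^\circ/\gamma_i^\circ)^{1/2}/(2D_n^\circ)$ to $b_i$, and symmetrically to $b_j$. Whether or not $\gamma$ is normalized, $Q(z\mid z^\circ)\le\ell(z)$, with equality at $z^\circ$. The two functions therefore have the same gradient at $z^\circ$.

A *step* maximizes (7) in one coordinate, the others being held fixed. With $B=\sum_ib_i\gamma_i$, the steps are

$$\gamma_i\leftarrow\frac{W_i}{a_i+b_i\theta},\qquad \theta\leftarrow\begin{cases}H/B&\text{in model (3)},\\ T/B+\sqrt{1+T^2/B^2}&\text{in model (4)},\\ T/B&\text{in model (5)}.\end{cases}\tag{8}$$

Hunter's conditions make $W_i$ and, where relevant, $H$ or $T$ positive. They also ensure that every parameter occurs in some $D_n$, so the denominators in (8) are positive. Thus (7) is strictly concave in each coordinate, and each step produces an admissible value that depends continuously on the current point and the anchor.

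An *MM algorithm* repeats the following iteration. Perform a fixed finite list of steps that includes every coordinate. Reset the anchor to the current point before the first step and before any fixed selection of the later steps. Finally, normalize $\gamma$. One iteration defines a continuous map $M$ of the parameter space into itself.

This definition includes all of Hunter's algorithms. Since (7) separates the $\gamma_i$, updating them with a common anchor gives his simultaneous updates [Hunter (2004), equations (3), (15), (18) and (30)]. Resetting the anchor before every step gives the cyclic versions. The anchor may be reset or kept for the step in $\theta$. His displayed solutions of the $\theta$-maximization for the two tie models contain misprints, which (8) corrects; see Section 5.

The only other property of $M$ that we need is

$$\ell(M(z))\ge\ell(z),\qquad\text{with equality only if }\nabla\ell(z)=0.\tag{9}$$

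To prove it, suppose that the steps made with one anchor $z^\circ$ lead from $z^\circ$ to $z'$. Then

$$\ell(z')\ge Q(z'\mid z^\circ)\ge Q(z^\circ\mid z^\circ)=\ell(z^\circ),$$

and the second inequality is strict if any of these steps moves the point. Hence $\ell(M(z))\ge\ell(z)$, and equality forces every step to leave $z$ in place. In that case the anchor is $z$ throughout, so every partial derivative of $Q(\cdot\mid z)$, and hence of $\ell$, vanishes at $z$.

**4. Convergence of the algorithms.** We use the coordinates

$$x=\bigl(\ln(\gamma_2/\gamma_1),\ldots,\ln(\gamma_m/\gamma_1),\ln\theta\bigr)\in\mathbb R^d,$$

omitting $\ln\theta$ in model (2). They identify the normalized parameter space smoothly with an open convex set $X$, which is the half-space $\ln\theta>0$ in model (4) and all of $\mathbb R^d$ otherwise. We regard $M$ as a map of $X$.

Each monomial in Table 1 has the form $e^{u\cdot x}$. Let $U$ be the finite set of exponents $u$ of the monomials that the table lists for the observed outcomes, where only $\theta^{-2}$ is taken from the geometric series. Multiplying out the reciprocal of the likelihood gives

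$$F(x):=\frac1L=\sum_\nu e^{u_\nu\cdot x}.\tag{10}$$

Exponents may repeat, and the sum is finite except in model (4), where it converges on $X$. Because every factor contains the term 1, *every $u\in U$ occurs among the $u_\nu$*.

The first lemma below is the combinatorial content of Hunter's conditions, and the second follows from it and (10). Both are proved in the Appendix.

LEMMA 1. *Under Hunter's conditions, for every nonzero $x\in\mathbb R^d$ there is a $u\in U$ with $u\cdot x>0$.*

LEMMA 2. *Under Hunter's conditions, $F$ is strictly convex on $X$, and $\{x\in X:F(x)\le C\}$ is compact for every $C$.*

THEOREM 1 [Hunter (2004)]. *Suppose that Assumption 1 holds in model (1) or (2), that Assumption 2 holds in model (3), or that Assumption 1 holds and there is at least one tie in model (4) or (5). Then the likelihood has exactly one maximizer with $\sum_i\gamma_i=1$. From any starting point, the iterates of any MM algorithm of Section 3, cyclic or not, converge to this maximizer, and the likelihood never decreases along them.*

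PROOF. Let $x^{(k+1)}=M(x^{(k)})$. By (9), $F(x^{(k)})$ is nonincreasing, so the iterates stay in $K=\{x\in X:F(x)\le F(x^{(1)})\}$. By Lemma 2, $K$ is compact, so $F$ has a minimizer $x^*$. By strict convexity, $x^*$ is the only stationary point of $F$, and in particular its only minimizer.

It follows from (9) that the continuous function $g(x)=F(x)-F(M(x))$ is positive for $x\ne x^*$. Given $\varepsilon>0$, it is therefore at least some $\delta>0$ on the compact set $\{x\in K:|x-x^*|\ge\varepsilon\}$. Since $\sum_kg(x^{(k)})\le F(x^{(1)})$, only finitely many iterates lie in that set. $\square$

**5. Some small examples.** This section is not needed for Theorem 1. Hunter left open whether his conditions for compact level sets are necessary in models (3)–(5). Our proof uses Assumptions 1 and 2 only for Lemma 1 and for the positivity of the quantities in (8), and these facts can hold without them. Butler and Whelan (2004) study the existence of estimates in models (3) and (5) systematically.

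For the tie models, take three individuals. Let 1 and 2 beat each other once, and let 1 tie with 3. Assumption 1 fails, since 3 never wins. The monomials include $\theta r_{12}^{\pm p}$ and $\theta^{-1}r_{13}^{\pm p}$, with $p=1$ in model (4) and $p=1/2$ in model (5). If none exceeds 1, multiplying them in pairs gives $\theta=1$, and then $r_{12}=r_{13}=1$.

For model (3), take home wins of 1 over 2, 2 over 3 and 3 over 1, and away wins of 1 over 2 and 2 over 1. Assumption 2 fails, since 3 has no away win. The monomials of the home wins have product $\theta^{-3}$, and those of the away wins have product $\theta^2$. If none exceeds 1, then $\theta=1$ and $\gamma_1\ge\gamma_2\ge\gamma_3\ge\gamma_1$.

In both examples the conclusion of Lemma 1 holds and the quantities in (8) are positive. The conclusions of Lemma 2 and Theorem 1 follow, so Hunter's conditions are not necessary in these three models.

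A last example exhibits the misprints mentioned in Section 3. Let two individuals have one win each and one tie. The estimator gives each outcome probability $1/3$, so $\gamma_1=\gamma_2$, with $\theta=2$ in model (4) and $\theta=1$ in model (5). The steps (8) fix these values, as any MM step must. The formulas as printed in Section 3 of Hunter (2004) send them to $(3+\sqrt{265})/16$ and 16. For model (4), the factor $2/T$ in his $C_k$ should be $1/(2T)$, and his displayed minorizer should count $\ln(\theta^2-1)$ once per tie. For model (5), the update should be $T/B$.

**6. Discussion.** Like Hunter's proof, ours combines ascent with compactness and uniqueness. The saving is in the last two, which occupy his Appendix and here both come from Lemma 1. Bounding $F$ below by its individual terms removes the need to follow limits in which $\gamma$ and $\theta$ degenerate, separately or together. Convexity of the exponential replaces Hölder's inequality and its model-by-model equality analysis. Hunter's third assumption, his loop condition for the home-field model and the path formulation of Assumption 1 are not used. Once the algorithms are defined, the dependence on the model amounts to reading a monomial from Table 1 and, in model (4), noting that the geometric series blows up at $\theta=1$.

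The expansion (10) uses the fact that the data are counts, as they are in Hunter's theorem. Positive real weights $w_n$ on the observations require only a small change. Then $-\ell=\sum_nw_n\ln f_n$, where the $f_n\ge1$ are entries of Table 1. This is at least $(\min_nw_n)\ln F$, with $F$ the unweighted product, so the level sets remain compact. The second derivative of $\ln f_n$ in a direction $v\ne0$ is the variance of $u\cdot v$ when the exponents $u$ of $f_n$ are given probabilities $e^{u\cdot x}/f_n$. Since 0 is always among these exponents, Lemma 1 makes one of the variances positive. Thus $-\ell$ is strictly convex, and the rest of the proof is unchanged.

## APPENDIX

PROOF OF LEMMA 1. The vector $x\ne0$ determines the ratios $r_{ij}$ and, where present, $\theta>0$. We must find a monomial with exponent in $U$ whose value exceeds 1.

If all $\gamma_i$ are equal, then the model has a parameter $\theta\ne1$. An away win in model (3), or any win in model (4) or (5), supplies a monomial equal to $\theta$. A home win or a tie supplies one equal to $\theta^{-1}$. One of the two exceeds 1.

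Otherwise, the set $A$ of individuals of least strength is a proper subset. Some $i\in A$ has beaten some $j\notin A$, and $r_{ij}>1$ for every such win. In models (2) and (5), take $r_{ij}$. In model (3), take $\theta r_{ij}$ from such a win played away if $\theta\ge1$, and $\theta^{-1}r_{ij}$ from one played at home if $\theta<1$. In model (4), take $\theta r_{ij}$ if $\theta\ge1$, and $\theta^{-2}$ from a tie if $\theta<1$. $\square$

PROOF OF LEMMA 2. Let $x\ne x'$ be points of $X$. Every term of (10) is convex on the segment joining them. By Lemma 1, some term has $u\cdot(x'-x)>0$ and so is strictly convex there. Hence $F$ is strictly convex.

By Lemma 1 again, the continuous function $\max_{u\in U}u\cdot x$ has a positive minimum $c$ on the unit sphere. Thus (10) gives $F(x)\ge e^{c|x|}$, and $\{F\le C\}$ is bounded. It is closed in $\mathbb R^d$ because $F$ is continuous on $X$ and, in model (4), the bound $F\ge(1-\theta^{-2})^{-1}$ keeps $\theta$ away from 1. $\square$
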